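\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{The Depth Limit of Scalable Federated Learning When Every Client Observes an Entire Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In scalable federated learning, clients with small images train the first few layers of a global network, and clients with larger images train more of it. The shallow clients thus supervise the features that the deep clients need. We ask whether this makes a deep network efficiently learnable. We take the most favorable setting: there is a client at every depth, all clients have the same input distribution, and each observes the exact value of every neuron in its last layer. The only restriction is that different clients label different inputs. We show that learning is nevertheless intractable. For ReLU networks of width $N$, no polynomial-time algorithm predicts the output at depth $N^{\delta}$ under the learning with errors assumption, or at any depth $\omega(\log N)$ if local pseudorandom generators exist. For statistical-query algorithms we prove an unconditional lower bound of $N^{\Omega(\sqrt L/\log L)}$ at depth $L\le\log_2N$. Layerwise gradient descent costs $N^{O(L)}$, so statistical-query learning is polynomial exactly when the depth is bounded. The lower bound covers the logarithmic depth rule of ScalableFL.
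\end{abstract}

\section{Introduction}
Federated learning lets clients train one model without exchanging their data. When their images differ in size, ScalableFL \cite{nitta} gives each client an initial segment of a global network, with a depth logarithmic in its image size, and a private output layer. Nitta et al.\ support this design with a generalization bound. Such a bound controls the test loss of a network that fits the data. It does not say whether that network can be found.

There is good reason to hope that it can. A client working alone cannot efficiently learn even two ReLU layers, under standard assumptions \cite{ks,dv}. In a federation of nested depths, however, the first client can learn the first layer, the second client can learn the next layer on top of it, and so on. Every one of these problems has a single unknown layer. The difficulty is that a client does not know the true inputs to its layer. It must compute them with the imperfect model received from the other clients.

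We show that the resulting errors compound, and that efficient algorithms cannot prevent this. We allow each client to see its \emph{entire} last layer, exactly. This is all the information that the network passes forward, so our lower bounds hold for every choice of output layers and every number of categories.

Our contributions are the following.
\begin{itemize}
\item We prove that deep ReLU networks are cryptographically hard to learn even when the input--output behavior of every initial segment is observed. Any superlogarithmic depth suffices (Theorem~\ref{th:crypto}).
\item For statistical-query algorithms we locate the boundary of polynomial learnability unconditionally. It is bounded depth (Theorems~\ref{th:sq} and~\ref{th:upper}).
\item We apply these results to the convolutional architecture of ScalableFL (Corollary~\ref{cor:cnn}). The hard networks become easy once adjacent depths are labeled on common inputs.
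\end{itemize}

\section{Related Works}
\paragraph{Local Models of Different Sizes}
HeteroFL \cite{heterofl} varies the width of the local models. DepthFL \cite{depthfl}, ScaleFL \cite{scalefl} and ScalableFL \cite{nitta} vary their depth. Bairaktari et al.\ \cite{bairaktari} study the computational cost of multitask learning with shared features, but not its dependence on depth.

\paragraph{Intermediate Labels on the Same Input}
A computation becomes learnable when each example shows its intermediate steps \cite{wies,malach}. Daniely \cite{daniely26} proves that residual networks learn label hierarchies of arbitrary depth in polynomial time when every example carries all of its labels. Our hard networks are hierarchies in his sense. They show that the levels cannot be labeled on separate examples.

\paragraph{Intermediate Labels on Separate Inputs}
The closest earlier work is by Rivest and Sloan \cite{rs}, who teach a Boolean circuit one gate at a time on fresh examples. They stop errors from compounding by letting the learner abstain whenever it is unsure. This gives polynomial time at any depth for gates of bounded fan-in. Learning with such abstentions needs exponentially many examples for richer gates such as halfspaces \cite{kivinen,hkl}. That rules out one method, but leaves open whether the task is hard.

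\paragraph{Hardness of Learning}
We borrow three ideas. Writing decryption as a union of simple gates comes from Klivans and Sherstov \cite{ks} and Daniely and Vardi \cite{dv}. Fitting a pseudorandom label by a low-degree polynomial on all but a rare tail comes from hardness proofs for agnostic learning \cite{daniely16,tiegel}. Hidden sums modulo a small integer are familiar from candidate pseudorandom functions \cite{darkmatter}.

\subsubsection*{Position of This Paper}
The hard networks of \cite{ks,dv} become easy once their hidden layer is observed. Our new ingredients are two constructions in which observing any whole layer reveals nothing useful. Table~\ref{tab:comparison} compares the settings.

\begin{table}[t]
\centering
\caption{What each example reveals, and the cost of learning.}
\label{tab:comparison}
\begin{tabular}{p{3.9cm}|p{3.9cm}}
\hline
Label of one example & Cost\\ \hline
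Output only \cite{ks,dv} & Hard at depth two\\
All layers \cite{malach,daniely26} & Polynomial at any depth\\
One gate of fan-in two \cite{rs} & Polynomial at any depth\\ \hline
One whole ReLU layer (this paper) & Polynomial at bounded depth; hard at depth $\omega(\log N)$; hard for statistical queries at depth $\omega(1)$\\ \hline
\end{tabular}
\end{table}

\section{Methods}
\subsection{Architecture and Data}
Let $\sigma(t)=\max(t,0)$, applied coordinatewise. A global network of width $N$ and depth $L$ maps $h^{(0)}(x)=x\in\{0,1\}^N$ through
$$
h^{(l)}(x)=\sigma\big(G^{(l)}h^{(l-1)}(x)+b^{(l)}\big)\in\mathbb R^N,\quad 1\le l\le L .
$$
An \emph{instance} is such a network together with an input distribution $D$. We require that all weights and biases lie in $[-N,N]$, and that all activations lie in $[0,1]$ on the support of $D$. The instance is \emph{Boolean} if these activations lie in $\{0,1\}$. Its \emph{output} is the first coordinate of the last layer.

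Client $l$ holds examples $(x,h^{(l)}(x))$ with $x\sim D$. All examples are independent, both within and across clients. Logits of any output layer, and class labels drawn from their softmax, can be simulated from these examples.

\subsection{Optimization}
A \emph{learner} may request examples from any client and pool them. There is no limit on communication, and its predictor need not be a network.

\begin{Definition}
A \emph{weak learner for depth $L$} predicts the output on a fresh $x\sim D$ with probability at least $0.6$, for every Boolean instance of depth at most $L$. The probability is over the examples, the learner's coins and $x$. Its running time includes the prediction.
\end{Definition}

A \emph{statistical-query} (SQ) learner \cite{kearns} does not see examples. It submits a client $l$ and a function $g$ with values in $[-1,1]$. It receives $\EE[g(x,h^{(l)}(x))]$ up to an arbitrary error of at most $\tau$, the \emph{tolerance}. This is the usual model for protocols that use the data through averaged gradients, with the sampling error treated as the tolerance.

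Algorithm~\ref{alg} is the natural layerwise protocol. It applies the update of Kakade et al.\ \cite{glmtron} to each neuron. Here $\clip$ is the projection onto $[0,1]$.

\begin{algorithm}[t]
\caption{Layerwise federated training}\label{alg}
\begin{algorithmic}[1]
\STATE $\hat h^{(0)}(x)\leftarrow x$
\FOR{each client $l=1,\dots,L$ and neuron $i=1,\dots,N$}
\STATE $\hat g\leftarrow(\hat h^{(l-1)},1)$
\STATE Run $K$ steps of projected gradient descent on $\theta\in[-N,N]^{N+1}$, with the direction $\EE[(\clip(\theta\cdot\hat g)-h^{(l)}_i)\hat g]$
\STATE $\hat h^{(l)}_i\leftarrow\clip(\theta\cdot\hat g)$, for the iterate $\theta$ with the least estimated squared error
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
Our first result uses either of two standard assumptions.

\begin{Assumption}[Learning with errors]\label{as:lwe}
There are a polynomially bounded modulus $p=p(d)>4$ and an efficiently samplable integer noise $e$ with $|e|<p/8$ for which the following holds. For a uniform secret $s\in\mathbb Z_p^d$, no polynomial-time algorithm distinguishes pairs $(u,\langle u,s\rangle+e\bmod p)$, with $u$ uniform, from uniform pairs with inverse-polynomial advantage.
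\end{Assumption}

Regev \cite{regev} derives this from the worst-case quantum hardness of approximating lattice problems within polynomial factors. The next assumption is the main one of \cite{dv}, and concerns Goldreich's generator \cite{goldreich}.

\begin{Assumption}[Local pseudorandom generators]\label{as:prg}
For every constant $c>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ for which the following holds. Let $s\in\{0,1\}^d$ be uniform, and draw $d^c$ independent uniform $k$-tuples $S$ of distinct indices. No polynomial-time algorithm distinguishes the pairs $(S,P(s_S))$ from the same tuples with uniform bits with advantage above $1/3$.
\end{Assumption}

\begin{Theorem}\label{th:crypto}
There is no weak learner running in time polynomial in $N$
\begin{enumerate}
\item[(a)] for depth $N^\delta$, where $\delta>0$ is any constant, under Assumption~\ref{as:lwe};
\item[(b)] for any depth $L(N)=\omega(\log N)$, under Assumption~\ref{as:prg}.
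\end{enumerate}
\end{Theorem}

For SQ learners we need no assumption and much less depth.

\begin{Theorem}\label{th:sq}
There are constants $c,N_0>0$ such that the following holds for $N\ge N_0$ and $200\le L\le\log_2N$. Every SQ weak learner for depth $L$ that makes $Q\ge1$ queries of tolerance $\tau\le1$ satisfies
$$
Q/\tau\ \ge\ N^{c\sqrt L/\log L}.
$$
\end{Theorem}

The following upper bounds use standard techniques. We include them to locate the boundary.

\begin{Theorem}\label{th:upper}
(a) On every instance, Algorithm~\ref{alg} achieves $\EE\|\hat h^{(l)}-h^{(l)}\|^2\le\varepsilon$ for all $l$, with time, number of queries and inverse tolerance at most $N^{O(L)}/\varepsilon^2$.

(b) If client $l$ also observes $h^{(l-1)}(x)$ on its own inputs, then Boolean instances are learned to error $\varepsilon$ at cost $\mathrm{poly}(N,L,1/\varepsilon)$.
\end{Theorem}

Theorems~\ref{th:sq} and~\ref{th:upper}(a) show that \emph{SQ learning at depth $L(N)$ is polynomial if and only if $L(N)$ is bounded}. The obstruction is computational. These networks have VC dimension polynomial in $N$ and $L$ \cite{bhlm}, so an unbounded learner needs only polynomially many examples.

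The proofs are in Appendix C. In both lower bounds the network carries a small \emph{flag}, which is usually zero and which the learner cannot predict from $x$. At first a nonzero flag is too rare to be observed. Each step of the network enlarges the set on which the flag is nonzero, until this set has probability $1/2$.

For Theorem~\ref{th:crypto}, a step decrypts one ciphertext. The identity of the gate that fires would reveal the key, so the old flag is added to it as a one-time pad. The pad cannot be stored beside the padded value, because a client sees the whole layer. It is therefore used up in the same layer, and the padded value becomes the next flag. The set grows because zero also serves as a pad value. With $q$ gates it doubles every $q$ steps.

Theorem~\ref{th:sq} needs the set to grow by a power of $N$ in one step. Most nonzero outcomes must then come from inputs whose old flag was zero, and on those inputs each outcome is given by one neuron. The old flag has to act as rare adversarial noise for many neurons at once, while at most one of them fires. We arrange this by placing in the input an encrypted pointer to the neuron that needs the noise.

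\section{Results}
This section gives consequences of the theorems. We report no experiments.

\subsection{Convolutional Networks with Different Image Sizes}
In ScalableFL, a client with images of size $H_0 2^c$ uses $c$ stages, followed by global average pooling. In the basic architecture, a stage is one $3\times3$ convolution with stride two and padding one. Let $H$ be the largest image size, and let $H_0$ be fixed.

\begin{Corollary}\label{cor:cnn}
Consider this architecture with at most $H$ channels and a client at every depth. Let all images be crops from one distribution, and let each client observe its whole pooled feature vector. Then SQ weak learning requires
$$
Q/\tau\ge H^{\Omega(\sqrt{\log H}/\log\log H)}.
$$
If each stage instead has a number of layers that tends to infinity, however slowly, then under Assumption~\ref{as:prg} no weak learner runs in time polynomial in $H$.
\end{Corollary}

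The proof is in Appendix A. At bounded depth the conclusion is the opposite. There the federation learns in polynomial time by Theorem~\ref{th:upper}(a), while a client working alone cannot \cite{dv}.

\subsection{What Removes the Obstruction}
Distillation on public unlabeled data does not help in the worst case, since our learner can simulate it. True labels of adjacent depths on common inputs do help, by Theorem~\ref{th:upper}(b).

An invertible activation such as the leaky ReLU also helps, if arithmetic is exact. This follows by the method of \cite{rs}. Each client inverts its labels and obtains linear equations for its layer. It discards examples on which an earlier layer abstains. It predicts only on features in the span of its remaining examples, and so never errs. With $n$ examples per client, symmetry shows that each layer adds at most $(N+1)/(n+1)$ to the probability of abstaining.

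\section{Conclusions}
Nested depths make every network of bounded depth learnable in polynomial time when clients observe their layers. This benefit does not extend to deep networks, even with exact and complete observations of every layer.

Two gaps remain. The optimal SQ exponent lies between $\sqrt L/\log L$ and $L$. For unrestricted algorithms, unbounded depths that are $O(\log N)$ remain open. As with parities, we do not claim that the instances of Theorem~\ref{th:sq} resist algebraic methods. All our hard distributions are artificial, so positive results for natural images remain possible.

\begin{thebibliography}{99}
\bibitem{nitta} S. Nitta, T. Suzuki, A. Rodr\'iguez Mulet, A. Yaguchi, and R. Hirai, ``Scalable federated learning for clients with different input image sizes and numbers of output categories,'' arXiv:2311.08716, 2023.
\bibitem{ks} A. Klivans and A. Sherstov, ``Cryptographic hardness for learning intersections of halfspaces,'' \emph{J. Comput. Syst. Sci.}, 2009.
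\bibitem{dv} A. Daniely and G. Vardi, ``From local pseudorandom generators to hardness of learning,'' COLT, 2021.
\bibitem{heterofl} E. Diao, J. Ding, and V. Tarokh, ``HeteroFL: Computation and communication efficient federated learning for heterogeneous clients,'' ICLR, 2021.
\bibitem{depthfl} M. Kim, S. Yu, S. Kim, and S.-M. Moon, ``DepthFL: Depthwise federated learning for heterogeneous clients,'' ICLR, 2023.
\bibitem{scalefl} F. Ilhan, G. Su, and L. Liu, ``ScaleFL: Resource-adaptive federated learning with heterogeneous clients,'' CVPR, 2023.
\bibitem{bairaktari} K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou, ``Multitask learning via shared features: Algorithms and hardness,'' COLT, 2023.
\bibitem{wies} N. Wies, Y. Levine, and A. Shashua, ``Sub-task decomposition enables learning in sequence to sequence tasks,'' ICLR, 2023.
\bibitem{malach} E. Malach, ``Auto-regressive next-token predictors are universal learners,'' ICML, 2024.
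\bibitem{daniely26} A. Daniely, ``Deep networks learn deep hierarchical models,'' arXiv:2601.00455, 2026.
\bibitem{rs} R. Rivest and R. Sloan, ``Learning complicated concepts reliably and usefully,'' AAAI, 1988.
\bibitem{kivinen} J. Kivinen, ``Learning reliably and with one-sided error,'' \emph{Math. Systems Theory}, 1995.
\bibitem{hkl} M. Hopkins, D. Kane, and S. Lovett, ``The power of comparisons for actively learning linear classifiers,'' NeurIPS, 2020.
\bibitem{daniely16} A. Daniely, ``Complexity theoretic limitations on learning halfspaces,'' STOC, 2016.
\bibitem{tiegel} S. Tiegel, ``Hardness of agnostically learning halfspaces from worst-case lattice problems,'' COLT, 2023.
\bibitem{darkmatter} D. Boneh, Y. Ishai, A. Passel\`egue, A. Sahai, and D. Wu, ``Exploring crypto dark matter,'' TCC, 2018.
\bibitem{kearns} M. Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, 1998.
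\bibitem{glmtron} S. Kakade, A. Kalai, V. Kanade, and O. Shamir, ``Efficient learning of generalized linear and single index models with isotonic regression,'' NeurIPS, 2011.
\bibitem{regev} O. Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' \emph{J. ACM}, 2009.
\bibitem{goldreich} O. Goldreich, ``Candidate one-way functions based on expander graphs,'' ECCC TR00-090, 2000.
\bibitem{bhlm} P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, ``Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks,'' \emph{JMLR}, 2019.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' ICML, 2003.
\end{thebibliography}

\clearpage
\onecolumn

\section*{Appendix A: Architecture Details}
Write $[m]=\{1,\dots,m\}$. Both lower bounds use programs of the following kind.

The input is $x=(z_1,\dots,z_R)$ with $z_t\in\{0,1\}^n$. The program keeps a flag $a_t\in\{0,\dots,A\}$, starting from $a_0=0$. Step $t$ has affine forms $\ell_{t,\alpha,j}$, indexed by a flag value $\alpha$ and by $j\in[m]$. On the support of the input distribution, at most one of the numbers $\ell_{t,a_{t-1},j}(z_t)$ equals $1$, and all the others are at most $0$. The \emph{outcome} $o_t$ is the index of the one that equals $1$, or $0$ if there is none. The new flag is $a_t=\rho_t(o_t)$, where $\rho_t$ is a fixed map with $\rho_t(o)=0$ exactly when $o=0$.

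\begin{Lemma}\label{lem:compile}
Suppose that all coefficients of the forms are at most $B\ge1$ in absolute value. Then a ReLU network of depth $2R$, width at most $Rn+m+(A+1)(n+1)$ and weights at most $B$ computes $\one[o_R=0]$, with Boolean activations on the support. Layers $2t-1$ and $2t$ are functions of $(x,o_t)$ that do not depend on the forms.
\end{Lemma}

\begin{IEEEproof}
Every layer keeps a copy of $x$. Layer $2t-1$ also holds the bits $\one[o_t=j]$ for $j\in[m]$. The indicators $e_\alpha=\one[a_t=\alpha]$ are affine in these bits, with coefficients in $\{0,\pm1\}$. Layer $2t$ holds each $e_\alpha$ and, if $t<R$, each product $e_\alpha z_{t+1,i}=\sigma(e_\alpha+z_{t+1,i}-1)$. Then
$$
\one[o_{t+1}=j]=\sigma\Big(\sum_\alpha e_\alpha\,\ell_{t+1,\alpha,j}(z_{t+1})\Big).
$$
The argument of $\sigma$ is linear in layer $2t$, and its weights are the coefficients of the forms. Layer $1$ applies $\ell_{1,0,j}$ directly to $z_1$. The output is the neuron $e_0$ of layer $2R$.
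\end{IEEEproof}

Unused inputs and neurons are set to zero.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:cnn}]
Let $N=4^g$ and $H=H_0N$, so that there are $2g$ stages. Arrange $x\sim D$ as a $2^g\times2^g$ tile, and repeat it periodically to fill an image. Each client receives the top-left crop of its own size.

In each coordinate, output position $i$ of a convolution reads positions $2i-1$, $2i$ and $2i+1$. Using the last two of these, each of the first $g$ stages moves $2\times2$ blocks into channels. After these stages every position holds $x$ in $N$ channels. The remaining $g$ stages use only the central tap. They implement the network of Theorem~\ref{th:sq} with $L=g$, followed by identity layers if needed. The normalization layers only add the biases.

A client with $c\le g$ stages sees a fixed function of $x$. For $c>g$, all positions hold $h^{(c-g)}(x)$, and so does their average. Every client can therefore be simulated in our model, and Theorem~\ref{th:sq} gives the first claim. With an unbounded number of layers per stage, the last $g$ stages contain $\omega(\log N)$ layers, and Theorem~\ref{th:crypto}(b) gives the second. The proof of that theorem uses $N=d^2$, and works unchanged with $N$ rounded up to a power of four.
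\end{IEEEproof}

\section*{Appendix B: Learning Condition Details}
Theorem~\ref{th:crypto} uses a randomized encryption $\Enc_s(v)\in\{0,1\}^n$ of a bit $v$. It comes with affine forms $\ell_0,\dots,\ell_{q-1}$, depending on the key $s$, that have two properties.
\begin{itemize}
\item On every encryption of $0$, all the forms are at most $0$.
\item On every encryption $z$ of $1$, exactly one form equals $1$ and the others are at most $0$. We call its index $\gamma(z)$.
\end{itemize}
Security means that an oracle for $\Enc_s$ is indistinguishable from one that ignores $v$ and samples a fixed distribution $U$. We use two such schemes.

\emph{From Assumption~\ref{as:lwe}.} Take $(u,y)$ with $y=\langle u,s\rangle+e+v\lfloor p/2\rfloor\bmod p$, using representatives in $\{0,\dots,p-1\}$. The ciphertext lists the binary digits of $(u,y)$ and their pairwise products. The distribution $U$ encodes a uniform pair in the same way. The integer $w=y-\langle u,s\rangle$ lies in $[-dp^2,p]$. Its residue modulo $p$ lies in $(p/4,3p/4)$ exactly when $v=1$. For each integer $i\in[-dp^2,p]$ with such a residue, take the form $1-(w-i)^2$, which is affine in the ciphertext. Then $n$, $q$ and all coefficients are polynomial in $d$.

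\emph{From Assumption~\ref{as:prg}.} The ciphertext lists one-hot encodings of a random tuple $S=(i_1,\dots,i_k)$ and the bit $y=P(s_S)\oplus v$. Under $U$, the bit $y$ is uniform. For each $b\in\{0,1\}^k$, take the form
$$
1-\sum_{j=1}^k\one[s_{i_j}\ne b_j]-\one[y=P(b)].
$$
It is affine in the ciphertext, with coefficients in $\{0,\pm1\}$. It equals $1$ exactly when $b=s_S$ and $v=1$. Here $n=kd+1$ and $q=2^k$.

In both schemes, one challenge sample from the assumption answers one oracle call, by adding the plaintext to its last component.

\section*{Appendix C: Proofs of Theorems}

\subsection*{Proof of Theorem~\ref{th:crypto}}
Suppose that a weak learner runs in time $T=N^C$, where we take $C\ge1$. We stop it after $T$ steps on any input. Put $J=\lceil\log_2(20(T+1))\rceil$ and $R=qJ$, and draw independent keys $s_1,\dots,s_R$.

\emph{The process.} We first define an \emph{ideal} process. Before each step, the flag takes each of the values $1,\dots,A$ with the same probability $\eta$, and is $0$ otherwise. Initially $A=q$ and $\eta=2^{-J-1}/q$. Step $t$ is as follows.
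\begin{enumerate}
\item If $a_{t-1}\ne0$, set $v_t=1$. If $a_{t-1}=0$, set $v_t=1$ with probability $\eta/(1-A\eta)$, and $v_t=0$ otherwise.
\item Draw $z_t$ from $\Enc_{s_t}(v_t)$.
\item If $v_t=0$, set $o_t=0$. Otherwise let $o_t\in[A+1]$ be congruent to $a_{t-1}+\gamma(z_t)$ modulo $A+1$.
\item If $A+1<2q$, set $a_t=o_t$ and increase $A$ by one. If $A+1=2q$, set $a_t=\lceil o_t/2\rceil$, reset $A$ to $q$ and double $\eta$.
\end{enumerate}
Each event $\{a_{t-1}=\alpha,\ v_t=1\}$, for $0\le\alpha\le A$, has probability $\eta$. Given $v_t=1$, the old flag is therefore uniform modulo $A+1$ and independent of $z_t$. It follows that $o_t$ is uniform on $[A+1]$ and independent of $z_t$. This maintains the stated law of the flag. The probability of a nonzero flag doubles every $q$ steps, so $\Pr[o_R\ne0]=1/2$. We record two facts.
\begin{itemize}
\item[(F1)] The law of $o_t$ does not depend on the keys. Given $o_t$, the string $z_t$ is a fresh encryption of $\one[o_t\ne0]$.
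\item[(F2)] For $u<t$, the law of $(o_u,v_t,\dots,v_R)$ does not depend on the keys. Given these variables, $z_t,\dots,z_R$ are independent encryptions of their plaintexts.
\end{itemize}
Fact (F2) holds because $v_t=\one[a_t\ne0]$. Hence the next plaintext depends only on the current plaintext and a fresh coin.

The \emph{real} process uses the same transitions but starts from $a_0=0$. It can be coupled with the ideal process so that they differ with probability at most $2^{-J-1}$. It is a program in the sense of Appendix A. Its forms are $\ell_{t,\alpha,j}=\ell_{(j-\alpha)\bmod(A+1)}$ under the key $s_t$, where $\ell_i=0$ for $i\ge q$ and unused forms are zero. Lemma~\ref{lem:compile} gives a Boolean instance of depth $2R$ and width $O(Rn)$. We check below that it fits the size bounds.

\emph{The hybrids.} An example of client $2u-1$ or $2u$ is a fixed function of $(x,o_u)$. The test example is a function of $(x,o_R)$.

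In experiment $\mathcal H_t$, every example, including the test example, is drawn from the ideal process. Its strings $z_1,\dots,z_t$ are then overwritten by independent draws from $U$. Its label is computed by the same fixed function from the modified input and the original outcome. Let $p_t$ be the probability that the learner predicts the test label in $\mathcal H_t$.

The coupling gives $p_0\ge0.6-(T+1)2^{-J-1}\ge0.55$. In $\mathcal H_R$ the test label is a fair bit that is independent of everything the learner sees, so $p_R=1/2$. Thus
\begin{equation}\label{eq:gap}
\frac1R\sum_{t=1}^R(p_{t-1}-p_t)\ge\frac1{20R}.
\end{equation}
This holds for any common distribution of the keys, because the learner succeeds on every instance.

Now suppose that we have an oracle which is either $\Enc_{s_t}$ or $U$. We draw $s_{t+1},\dots,s_R$ ourselves. To generate an example whose label uses $o_u$, we draw $z_1,\dots,z_{t-1}$ from $U$ and continue as follows.
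\begin{itemize}
\item If $u\ge t$, we draw $o_t$ and obtain $z_t$ by calling the oracle on $\one[o_t\ne0]$. We then run the remaining steps from $a_t=\rho_t(o_t)$ with our own keys.
\item If $u<t$, we draw $(o_u,v_t,\dots,v_R)$ and obtain $z_t$ by calling the oracle on $v_t$. We encrypt the later plaintexts with our own keys.
\end{itemize}
By (F1) and (F2), this simulates $\mathcal H_{t-1}$ when the oracle is $\Enc_{s_t}$, and $\mathcal H_t$ when it is $U$. It makes at most $T+1$ oracle calls.

\emph{Part (a).} Use the first scheme with uniform keys. Let $N$ be a sufficiently large constant power of $d$. Since $R=O(q\log N)$, the width and weights are at most $N$ and the depth is at most $N^\delta$, for large $d$. Run the simulation with a uniform $t$, and accept if the learner predicts correctly. By \eqref{eq:gap} the advantage is at least $1/(20R)$, which contradicts Assumption~\ref{as:lwe}.

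\emph{Part (b).} Put $N=d^2$, and take $k$ and $P$ from Assumption~\ref{as:prg} with $c=2C+2$. Then $q$ is a constant and $R=O(\log d)$. For large $d$, the width is at most $N$ and the depth is at most $L(N)$.

It remains to raise the advantage above $1/3$. Applying a uniform permutation to the indices in a batch of challenge samples turns their key into a uniform key of the same Hamming weight. Disjoint batches with fresh permutations therefore give independent runs of the simulation.

For each $w\in\{0,\dots,d\}$ and $t\in[R]$, run the simulation with our own keys uniform of weight $w$. Estimate the learner's success probability once with challenge samples and once with samples from $U$. With $O(R^2\log d)$ runs for each estimate, all estimates are accurate to $1/(200R)$ with probability $1-o(1)$. Accept if some pair of estimates differs by more than $1/(40R)$.

If the challenge bits are uniform, the two probabilities in each pair are equal, and we reject. If the bits come from a key of weight $w$, then \eqref{eq:gap} applies to that $w$, and we accept. The advantage is $1-o(1)$. The number of challenge samples is $O(dR^3T\log d)\le d^{2C+2}$. This contradicts Assumption~\ref{as:prg}. \hfill$\blacksquare$

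\subsection*{Proof of Theorem~\ref{th:sq}}
\emph{Parameters.} Put $R=\lfloor L/2\rfloor$ and $\kappa=\lceil\sqrt R\rceil\ge10$. Let $r$ be the largest even integer with $(2e\kappa)^{6r}\le N$. Set $d=\kappa r$ and $\Psi=(2e\kappa)^{2r}$, so that $\Psi^3\le N$. Then
$$
d=\Theta\Big(\frac{\sqrt L\,\log N}{\log L}\Big),\qquad
\frac r\kappa=\Omega\Big(\frac{\sqrt{\log N}}{\log\log N}\Big),\qquad \log d=O(\log\log N).
$$
Throughout, $N$ exceeds a large absolute constant. In particular $R\le d$, and $e^{r/\kappa}$ exceeds any fixed power of $d$ that appears below.

A \emph{block} is a string $y\in\{0,1\}^d$ with its own uniform key $s$. Its \emph{distance} $\Delta$ is the Hamming distance between $y$ and $s$. We specify only the joint law of the distances. Given these, each block is independently uniform at its distance from its key.

Let $\mu$ be the $\mathrm{Binomial}(d,1/2)$ law, which corresponds to a uniform block. For $v\in\{0,1\}$, let $\mu_v$ be $\mu$ conditioned on $\Delta\equiv v\pmod3$. We use the seminorm $\|\cdot\|$ of Appendix D, which measures how well one query can detect a signed measure. By Lemma~\ref{lem:norm}(b), replacing a factor $\mu_v$ by $\mu$ in a product measure changes it by at most $\beta=3(\sqrt3/2)^d$ times its mass.

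Let $I$ be the support of $\mu_1$, and let $q=|I|$. Let $W$ consist of the $r$ elements of $I$ closest to $d/2$. Points of $I$ are $3$ apart, so every point of $I\setminus W$ is at least $3r/2$ from $d/2$. The event defining $\mu_1$ has probability at least $1/4$, so Hoeffding's inequality gives
$$
\delta:=\mu_1(I\setminus W)\le8e^{-4r^2/d}=8e^{-4r/\kappa}.
$$
Let $m$ be the largest multiple of $q$ that is at most $e^{4r/\kappa}$. Then $m\delta\le8$ and $m\ge e^{4r/\kappa}/2$.

\emph{One step.} A step has $m$ \emph{main} blocks and $m$ \emph{pointer} blocks. Suppose that the old flag $a$ is nonzero with probability $\pi$, and is then uniform on $[q]$. Put $p=\pi/(dq)$. Distances are drawn independently from the laws stated below.
\begin{itemize}
\item Suppose $a=0$. For each $j\in[m]$, with conditional probability $p/(1-\pi)$, main block $j$ has law $\mu_1$ and all other blocks have law $\mu_0$. With the remaining probability, all blocks have law $\mu_0$. The outcome is $j$ if the distance of main block $j$ lies in $W$, and is $0$ if there is no such $j$.
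\item Suppose $a\ne0$. All main blocks have law $\mu_1$. Call a main block \emph{exceptional} if its distance is outside $W$. If at most $d$ are exceptional, select at most one of them, each with probability $1/d$. Otherwise select none. If main block $j$ is selected, pointer block $j$ has law $\mu_1$. All other pointer blocks have law $\mu_0$. The outcome is $j$ if the distance of pointer block $j$ is the $a$-th element of $I$, and is $0$ if there is no such $j$.
\end{itemize}
In both cases at most one $j$ qualifies. The new flag is $0$ if the outcome $o$ is $0$. Otherwise it is the element of $[q]$ congruent to $o$ modulo $q$.

Write $\Theta$ for the vector of the $2m$ distances. We claim that
\begin{align}
\|\law(\Theta,a)-\mu^{\otimes2m}\otimes\law(a)\|&\le2m\beta,\label{eq:old}\\
\|\law(\Theta,o)-\mu^{\otimes2m}\otimes\law(o)\|&\le10m\beta,\label{eq:new}
\end{align}
provided that $mp\le1-\pi$, so that the step is well defined.

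For \eqref{eq:old}, the part with $a=0$ is a mixture of products of $\mu_0$ and $\mu_1$, and we replace its $2m$ factors in turn. On the part with a given $a\ne0$, first fix the selection and replace the $m$ pointer factors by $\mu$. Summing over the selection then leaves the law $\mu_1^{\otimes m}$ on the main blocks. We replace these factors too.

For \eqref{eq:new}, let $\xi$ be the probability, given $a\ne0$, that main block $1$ is exceptional and that more than $d$ blocks are exceptional. Then
$$
\xi\le\binom md\delta^d\le\frac{8^d}{d!}\le2^{-d}\le\beta .
$$
Given $a\ne0$, the flag is uniform on $[q]$ and independent of $\Theta$. A selected pointer therefore matches it with probability $1/q$, whatever its distance. So the measure of $\Theta$ on the event $o=j$, for $j\in[m]$, is
\begin{equation}\label{eq:class}
p\,\big(\mu_1|_W\otimes\mu_0^{\otimes(2m-1)}\big)
+p\,\big(\mu_1|_{I\setminus W}\otimes\mu_1^{\otimes m}\otimes\mu_0^{\otimes(m-1)}\big)-\zeta_j .
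\end{equation}
Here the first factor of each product is main block $j$, and the restrictions are not normalized. The first term comes from $a=0$ and the second from $a\ne0$. In the second, the $m$ factors $\mu_1$ are the other main blocks and pointer block $j$. The nonnegative measure $\zeta_j$ has mass $p\xi$, and removes the cases with more than $d$ exceptional blocks.

Replace the last $2m-1$ factors of both products by $\mu$. The two restrictions then add up to $\mu_1$, which we also replace by $\mu$. Hence \eqref{eq:class} has mass $p(1-\xi)$, and is within $p(2m\beta+2\xi)$ of $p(1-\xi)\mu^{\otimes2m}$. Since $mp\le1$, the nonzero outcomes contribute at most $2m\beta+2\xi$ to \eqref{eq:new}.

The measure on $o=0$ is $\law(\Theta)$ minus the measures \eqref{eq:class}. By \eqref{eq:old}, it contributes at most $4m\beta+2\xi$. The total is at most $6m\beta+4\xi\le10m\beta$, which proves \eqref{eq:new}.

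\emph{Iteration.} The nonzero outcomes are equally likely, and $q$ divides $m$. So the new flag is again uniform on $[q]$ when it is nonzero. It is nonzero with probability $\Lambda\pi$, where
$$
\Lambda=\frac{m(1-\xi)}{dq}\ge e^{3r/\kappa}.
$$
The \emph{ideal} process runs $R$ steps with fresh blocks and keys, starting from $\pi_0=\Lambda^{-R}/2$. It ends with $\Pr[o_R\ne0]=1/2$. Every step is well defined, because $\pi\le1/(2\Lambda)\le1/4$ and $mp\le1/(2(1-\xi))\le2/3$. Since $R\ge\kappa^2/3$, we have $2\pi_0\le e^{-d}$. The \emph{real} process uses the same transitions and starts from $a_0=0$.

Let $\Theta_t$ be the distances of step $t$. Fix $u\in[R]$ and consider the ideal law of $(\Theta_1,\dots,\Theta_R,o_u)$.

First take $t=R,R-1,\dots,u+1$ in turn. Given $a_{t-1}$, the vector $\Theta_t$ is independent of $(\Theta_1,\dots,\Theta_{t-1},o_u)$, and the later vectors have already been replaced. By \eqref{eq:old} and Lemma~\ref{lem:norm}(a), we may replace $\Theta_t$ by an independent draw from $\mu^{\otimes2m}$ at cost $2m\beta$.

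Next take $t=1,\dots,u$ in turn. Given $o_t$, the vector $\Theta_t$ is independent of $(\Theta_{t+1},\dots,\Theta_u,o_u)$, and all other vectors have already been replaced. By \eqref{eq:new} and Lemma~\ref{lem:norm}(a), we may replace it at cost $10m\beta$.

The result is a \emph{reference} law, in which all blocks are uniform and independent of $o_u$. It does not depend on the keys. The real and ideal laws differ by at most $2\pi_0$ in total mass. So the real law is within
\begin{equation}\label{eq:eps}
\varepsilon_0:=10Rm\beta+2\pi_0\le e^{-d/12}
\end{equation}
of the reference law. For the inequality we used $m\le e^{4d/\kappa^2}\le e^{0.04d}$ and $\beta\le3e^{-0.14d}$.

\emph{The network.} Represent each block by the parities of all sets of at most $2r$ of its bits. There are at most $(ed/2r)^{2r}\le\Psi$ of these. By Fourier expansion, a polynomial of degree at most $2r$ that is bounded by $M$ on the cube is an affine form in these parities, with coefficients at most $2M$.

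For a fixed key, $\Delta$ is affine in the block. The event $\Delta=i$ is detected by $1-(\Delta-i)^2$. The event $\Delta\in W$ is detected by
$$
1-f(\Delta)^2,\qquad f(\Delta)=\frac{\prod_{i\in W}(\Delta-i)}{((r/2)!)^2}.
$$
Indeed, $f$ vanishes on $W$. At any other integer, the numbers $|\Delta-i|$ are positive integers and each value occurs at most twice, so $|f|\ge1$. On $\{0,\dots,d\}$ we have $|f|\le(2ed/r)^r=\sqrt\Psi$.

The real process is thus a program in the sense of Appendix A, with $n\le2\Psi^2$, $A=q$ and $B\le2\Psi$. Lemma~\ref{lem:compile} gives a Boolean instance of depth $2R\le L$, whose width and weights are at most $\Psi^3\le N$. Each client's example is a key-independent function of the blocks and one outcome $o_u$.

\emph{The queries.} Fix the learner's coins, and answer every query by its expectation under the reference law. The resulting queries and predictor do not depend on the keys. By \eqref{eq:eps} and Markov's inequality, all these answers are within the tolerance, except with probability $Q\varepsilon_0/\tau$ over the keys.

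The predictor has accuracy exactly $1/2$ under the reference law. Its real accuracy, averaged over the keys, is therefore at most $1/2+\varepsilon_0$. Use the oracle that gives the reference answer whenever this is allowed, and the true answer otherwise. Averaging over keys and coins, weak learning requires
$$
0.6\le\tfrac12+\varepsilon_0+Q\varepsilon_0/\tau .
$$
Hence $Q/\tau\ge e^{d/12}/20=N^{\Omega(\sqrt L/\log L)}$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:upper}}
Fix a neuron of layer $l$, with parameters $\theta^*=(w,b)$, and put $g=(h^{(l-1)},1)$. Its value on the support is $\clip(\theta^*\cdot g)$. For a parameter $\theta$, let $\rho=\clip(\theta\cdot\hat g)-\clip(\theta^*\cdot g)$ and $\nabla=\EE[\rho\,\hat g]$. Since $\clip$ is monotone and $1$-Lipschitz, $\rho\,(\theta\cdot\hat g-\theta^*\cdot g)\ge\rho^2$. Therefore
$$
\langle\nabla,\theta-\theta^*\rangle\ge\EE\rho^2+\EE[\rho\;\theta^*\cdot(g-\hat g)]
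\ge\tfrac12\EE\rho^2-\tfrac12\EE\big(w\cdot(h^{(l-1)}-\hat h^{(l-1)})\big)^2 .
$$
Projected gradient descent on a set of diameter $D_0$, with directions of norm at most $G_0$ and a suitable step size, has average linear regret $O(D_0G_0/\sqrt K)$ \cite{zinkevich}. Here $D_0=O(N^{3/2})$ and $G_0=O(\sqrt N)$. Errors of size $\tau$ in each coordinate add $O(N^2\tau)$. So the left side averages at most $O(N^2)(K^{-1/2}+\tau)$ over the iterates.

Choosing the best iterate adds at most $2\tau$ to the squared error. Sum over the neurons, and write $e_l=\EE\|\hat h^{(l)}-h^{(l)}\|^2$. Then
$$
e_l\le\|G^{(l)}\|_{\mathrm{op}}^2\,e_{l-1}+O(N^3)(K^{-1/2}+\tau).
$$
Part (a) follows from $e_0=0$ and $\|G^{(l)}\|_{\mathrm{op}}\le N^2$. The queries can be answered, with high probability, by empirical averages.

For (b), train each neuron with $\hat g=g$, to squared error $\varepsilon/(4NL)$. This has polynomial cost. After rounding, the neuron errs on its true input with probability at most $\varepsilon/(NL)$. The composed network errs only if some neuron errs on its true input, so a union bound completes the proof. \hfill$\blacksquare$

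\section*{Appendix D: Auxiliary Lemmas}
\begin{Definition}
Let $\nu$ be a signed measure on the distances of finitely many blocks and on a finite label. Given keys $s$, let $\nu^s$ be obtained by replacing each distance with an independent uniform string at that distance from its key. Define
$$
\|\nu\|=\sup_{g}\ \EE_s\Big|\int g\,\mathrm d\nu^s\Big|,
$$
where the keys are independent and uniform, and $g$ ranges over functions of the strings and the label with values in $[-1,1]$. This is a seminorm. It is at most $|\nu|$, the sum of the absolute masses of $\nu$.
\end{Definition}

\begin{Lemma}\label{lem:norm}
Let $d\ge3$.

(a) Let $\nu'$ be obtained from $\nu$ by a key-independent Markov kernel that reads only the label, and outputs a new label and the distances of some new blocks. Then $\|\nu'\|\le\|\nu\|$.

(b) For $v\in\{0,1\}$, we have $\mu(\Delta\equiv v\bmod3)\ge1/4$ and $\|(\mu_v-\mu)\otimes\nu\|\le\beta|\nu|$, where $\beta=3(\sqrt3/2)^d$.
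\end{Lemma}

\begin{IEEEproof}
(a) Fix the keys of the new blocks. Averaging a test function for $\nu'$ over the kernel and the new strings gives a test function for $\nu$. It has values in $[-1,1]$ and does not depend on the old keys. Now average over the new keys.

(b) Let $\omega=e^{2\pi i/3}$, and let $|y|$ denote Hamming weight. Then
$$
\one[\,|y|\equiv v\bmod3\,]=\tfrac13\sum_{j=0}^2\omega^{j(|y|-v)}.
$$
For $j\in\{1,2\}$, the Fourier coefficient of $\omega^{j|y|}$ at a set $S$ has modulus $(1/2)^{d-|S|}(\sqrt3/2)^{|S|}\le(\sqrt3/2)^d$. Taking $S=\emptyset$ shows that the event has probability at least $(1-2^{1-d})/3\ge1/4$.

Let $\phi$ be the indicator of the event divided by its probability, minus one. Then $\hat\phi(\emptyset)=0$, and $|\hat\phi(S)|\le\frac83(\sqrt3/2)^d\le\beta$ for all other $S$. The measure $(\mu_v-\mu)^s$ has density $\phi(y\oplus s)$ with respect to the uniform law.

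Fix the keys of the other blocks, and integrate a test function against their measure. This leaves a function $g_1(y)$ that is bounded by $|\nu|$ and does not depend on $s$. By Parseval's identity,
$$
\EE_s\big(\EE_y[g_1(y)\phi(y\oplus s)]\big)^2=\sum_S\hat g_1(S)^2\hat\phi(S)^2\le\beta^2|\nu|^2 .
$$
The Cauchy--Schwarz inequality gives the claim.
\end{IEEEproof}

\end{document}
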